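\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Paying for Envy with Probability: A Short Proof of a Corrected Theorem on Homogeneous Divisible Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caragiannis, Gkatzelis, Psomas, and Schoepflin study lotteries that divide $m$ homogeneous goods among $n$ agents with normalized, monotone, Lipschitz valuations that are additive across goods. Their main theorem states that, for $\epsilon<1/(mn)$, a flow-based linear program uses $O(mn/\epsilon^2)$ queries and finds an envy-free lottery that is $\epsilon$-Pareto optimal among envy-free lotteries. Its proof overlooks that rounding can create envy. We show that the program can in fact fail when $m=2$, $n$ is large, and $\epsilon=1/(200n)$.

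We give a one-page proof of a corrected theorem, without a flow network. For a fixed Lipschitz constant and every $\epsilon\in(0,1]$, such a lottery can be computed in polynomial time with $O(m^2n^2\log n/\epsilon)$ queries. This meets the original bound when $\epsilon\le 1/(mn\log n)$, and it is $O(1/\epsilon)$ for fixed $m$ and $n$. In the rest of the original range, we obtain either polynomial time with an extra factor of at most $\log n$ in queries, or the original query bound without a time guarantee.
\end{abstract}

\section{Introduction}

When a resource such as energy or storage is shared, an agent cares only about the amount she receives, and her value need not be proportional to that amount. Caragiannis, Gkatzelis, Psomas, and Schoepflin~\cite{CGPS} proposed a query model for such resources. They asked for a lottery that is envy-free in expectation and that no other envy-free lottery improves by a factor of $1+\epsilon$ for every agent.

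Their algorithm queries the valuations on a uniform grid of amounts. It then maximizes welfare over the envy-free lotteries that use only these amounts, by means of a flow network that keeps every outcome feasible. Their main theorem~\cite[Theorem~2]{CGPS} asserts that this solves the problem in polynomial time with $O(mn/\epsilon^2)$ queries whenever $\epsilon<1/(mn)$.

The argument given there is that rounding a competing lottery to the grid costs little utility. However, the program's optimum can be compared with the rounded lottery only if the latter is still \emph{exactly} envy-free, and it need not be. We know of no other proof of the theorem. This paper supplies the missing step and removes the need for the network.

\subsection{Results and Techniques}

All results use the assumptions of Section~\ref{sec:prelim}. In this overview the Lipschitz constant is fixed, as it is in~\cite{CGPS}.

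In Section~\ref{sec:lower}, we show that the original statement is false as written. With two goods, $n$ large, and $\epsilon=1/(200n)$, every optimal solution of the program can fail to be $\epsilon$-Pareto optimal among envy-free lotteries. This persists on any grid that contains the multiples of $1/n^2$ and has $O(1/\epsilon^2)$ points.

In Section~\ref{sec:upper}, we prove the corrected theorem: $O(m^2n^2\log n/\epsilon)$ value queries and polynomial time suffice for every $\epsilon\in(0,1]$. \emph{That section is the whole proof, and it can be read directly after Section~\ref{sec:prelim}.} The idea is that a small probability of receiving everything acts as money, so the envy created by rounding can be paid off with subsidies. Feasibility needs no separate argument, because our linear program has one variable per feasible outcome. For fixed $m$ and $n$ the bound is $O(1/\epsilon)$. This matches the $\Omega(1/\epsilon)$ lower bound of~\cite[Theorem~1]{CGPS} and answers a question raised there.

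Our bound is $O(mn/\epsilon^2)$ when $\epsilon\le1/(mn\log n)$, and throughout $\epsilon<1/(mn)$ when $n$ is fixed. For growing $n$ and $1/(mn\log n)<\epsilon<1/(mn)$, we fall short of the original claim by a factor of at most $\log n$. The counterexample lies in this window. In Section~\ref{sec:future}, we show that the original query bound does hold there if the running time is unrestricted. We do not know whether some other algorithm achieves both bounds in this window.

\subsection{Related Work}

\paragraph{Homogeneous goods.}
The model, and the plan of maximizing welfare over envy-free lotteries on a grid, are from~\cite{CGPS}. Cohler et al.~\cite{CLPP} studied the analogous problem for cake cutting. Aziz et al.~\cite{AHLZ} study deterministic allocations of homogeneous goods.

\paragraph{Subsidies.}
Reassigning bundles optimally and paying heaviest-path subsidies is a known way to remove envy; see Aragones~\cite{Ara} and Halpern and Shah~\cite{HS}. The argument closest to our Lemma~\ref{lem:repair} is that of Caragiannis and Ioannidis~\cite{CI}, who round, reassign, and bound the resulting subsidies for indivisible goods. Matchings and prices also repair incentive constraints in mechanism design~\cite{HKM}. Treating probability as a divisible commodity goes back at least to Hylland and Zeckhauser~\cite{HZ}. Panchapakesan and Vaish~\cite{PV} derive the existence of envy-free lotteries from subsidies by a different route, through duality.

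\paragraph{Lotteries and linear programs.}
Cole and Tao~\cite{CT} proved that envy-free and Pareto optimal lotteries exist for indivisible goods, and Caragiannis, Hansen, and Rathi~\cite{CHR} studied their computation. Solving a linear program over configurations by knapsack separation is a standard method~\cite{KK}, as is geometric rounding. Our counterexample adapts the screening model of Mussa and Rosen~\cite{MR}, analyzed with virtual values in the style of Myerson~\cite{Mye}.

\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ agents and one unit of each of $m$ goods. An \emph{outcome} $x$ gives agent $i$ a bundle $x_i\in[0,1]^m$, with $\sum_i x_{ik}\le1$ for every good $k$. Agent $i$ values a bundle $z$ at $u_i(z)=\sum_k f_{ik}(z_k)$. Each $f_{ik}$ is non-decreasing and $C$-Lipschitz, for a known $C$.

We normalize so that $f_{ik}(0)=0$ and $u_i(\mathbf 1)\ge1$, where $\mathbf 1$ is the entire supply. The proof in~\cite{CGPS} uses this normalization implicitly, and it implies $Cm\ge1$. A \emph{value query} returns $f_{ik}(z)$ for a chosen $z$. Answers are rational, and polynomial time means polynomial in $n$, $m$, $C$, $1/\epsilon$, and their bit length.

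A \emph{lottery} $L$ is a distribution over outcomes. We write $u_i(L_j)$ for the expected value to agent $i$ of agent $j$'s bundle. The \emph{welfare} of $L$ is $\sum_i u_i(L_i)$. The lottery is (ex-ante) \emph{envy-free}, or EF, if $u_i(L_i)\ge u_i(L_j)$ for all $i,j$. It is \emph{$\epsilon$-Pareto optimal EF} if it is EF and no EF lottery $L'$ has $u_i(L'_i)\ge(1+\epsilon)u_i(L_i)$ for all $i$, with some inequality strict.

A \emph{grid} is a finite set $G\subset[0,1]$ containing $0$ and $1$. A \emph{$G$-outcome} or \emph{$G$-lottery} uses only amounts in $G$. A \emph{best $G$-lottery} is one that maximizes welfare among EF $G$-lotteries. Its welfare is at least $1$, because giving everything to a uniformly random agent is EF. The program of~\cite{CGPS} outputs a best $G$-lottery for a uniform grid, whose step in their proof is $\epsilon^2/C$.

\section{Limits of Discretization}\label{sec:lower}

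This section explains why the original statement has to change. Nothing later depends on it.

\begin{theorem}\label{thm:lower}
Let $n$ be a sufficiently large multiple of $12$ and let $\epsilon=1/(200n)$. Let $G$ be a grid that contains the multiples of $1/n^2$ and has at most $(n^2\ln n)/5$ points. There is an instance with two goods, $C=12$, and $u_i(\mathbf 1)=1$ for all $i$, in which no best $G$-lottery is $\epsilon$-Pareto optimal EF.
\end{theorem}

Here $\epsilon<1/(mn)$. For any fixed positive integer $A$ and large $n$, the uniform grid of step $\epsilon^2/A$ satisfies the hypotheses. Taking $A=C$ gives the grid of~\cite{CGPS}.

The intuition is as follows. We arrange a chain of agents, each indifferent between her own bundle and the next one. Welfare maximization keeps their qualities inefficiently low in order to prevent envy. A tiny bump hidden between two grid points loosens half of the links, and the gains add up along the chain.

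\begin{proof}
Let $r=n/2$. Call agents $1,\dots,r$ \emph{buyers} and the others \emph{savers}. Good $a$ is \emph{money}, and \emph{quality $q$} means the amount $q/n^2$ of good $b$. Put $\theta_i=2(n-i)$ and $v_i(q)=\int_0^q(\theta_i-s)^+ds\le2n^2$. For a buyer $i$ and a saver $j$, let
\begin{align*}
f_{ia}(z)&=\min(4z,\tfrac12)+\bigl(\tfrac12-f_{ib}(1)\bigr)(2z-1)^+, & f_{ib}(z)&=v_i(n^2z)/n^3,\\
f_{ja}(z)&=\min(12z,1), & f_{jb}(z)&=0.
\end{align*}
Everyone values money linearly up to $1/12$. Any expected amounts $y\in[0,1/12]^n$ that sum to $1$ can be delivered \emph{in twelfths}, since the vertices of this polytope have all entries in $\{0,1/12\}$.

\medskip\noindent\emph{An EF $G$-lottery.}
Give buyer $i$ quality $q_i=\theta_i-i+1$, and give the savers quality $q_{r+1}=0$. Since $q_i\le2n-2$, this is feasible, even with one more unit per buyer. Deliver in twelfths the expected money $y$ determined by
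\begin{equation}\label{eq:chain}
4y_i+\frac{v_i(q_i)}{n^3}=4y_{i+1}+\frac{v_i(q_{i+1})}{n^3}\quad(i\le r),\qquad y_{r+1}=\dots=y_n,\qquad \sum_i y_i=1.
\end{equation}
The $y_i$ are non-decreasing. Since $v_i'\le v_1'$, we have $y_n-y_1\le v_1(q_1)/(4n^3)\le1/(2n)$. So every $y_i$ lies in $[\frac1{2n},\frac3{2n}]$. Call this lottery $L$.

Savers have the most money and envy nobody. For buyers $i$ and $l$, \eqref{eq:chain} gives
\[
n^3\bigl(u_i(L_l)-u_i(L_{l+1})\bigr)=\int_{q_{l+1}}^{q_l}\bigl[(\theta_i-s)^+-(\theta_l-s)^+\bigr]ds .
\]
This is at most $0$ for $l<i$, and it equals $2(l-i)(q_l-q_{l+1})\ge0$ for $l\ge i$. Hence $L$ is EF. As consecutive buyers' qualities differ by $3$,
\begin{equation}\label{eq:slack}
u_i(L_i)-u_i(L_j)=3(j-i)(j-i-1)/n^3\qquad(i<j\le r).
\end{equation}

\medskip\noindent\emph{Every best $G$-lottery has the utilities of $L$.}
Take any EF $G$-lottery $Q$. Add to its welfare the non-negative terms $i\,(u_i(Q_i)-u_i(Q_{i+1}))$ for $i<r$, and $u_r(Q_r)-u_r(Q_j)$ for each saver $j$. The result is $\sum_i g_i(Q_i)$, where $g_i=(i+1)u_i-(i-1)u_{i-1}$ for a buyer and $g_j=u_j-u_r$ for a saver. We bound each $g_i$ one good at a time.
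\begin{itemize}
\item For a buyer, the money part is $2\min(4z,\frac12)+\kappa_i(2z-1)^+$, where $\kappa_i\le1+(i-1)\cdot\frac2n\le2$. It is at most $8z$, with equality exactly for $z\le1/8$. For a saver, the money part is at most $8z$, with equality exactly for $z\le1/12$.
\item For a buyer, the quality part has derivative $2(q_i-q)/n^3$ on $[0,\theta_i]$ and is non-increasing afterwards. So it is maximized only at $q_i$, except that buyer $1$ may hold a surplus that nobody values. For a saver, it is maximized only at $0$.
\end{itemize}
Thus the welfare of $Q$ is at most $8$ plus the sum of the quality maxima, and $L$ attains this bound. A best $G$-lottery must attain it too. It therefore assigns the qualities $q_i$, gives out all the money in pieces from the equality ranges, and makes the added terms vanish. Its expected money then solves \eqref{eq:chain}, so it has the utilities of $L$.

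\medskip\noindent\emph{A hidden bump.}
Let $\eta=2/n^2$. The interval $[4/n,1/12]$ contains $(\frac14-o(1))n^2\ln n$ disjoint intervals of the form $((1-\eta)z,(1+\eta)z)$, so one of them avoids $G$. Fix its center $z$, and add the bump $t\mapsto4(\eta z-|t-z|)^+$ to $f_{ia}$ for every even buyer $i$. This is our instance. The valuations are still non-decreasing and $12$-Lipschitz. They are unchanged on $G$, so the best $G$-lotteries are unchanged.

\medskip\noindent\emph{A better EF lottery.}
Ignore the bump for now. Starting from $L$, give each odd buyer $j\ge3$ one more unit of quality, and charge her $(j-\frac32)/(4n^3)$ in expected money. She is indifferent, and savers and later buyers like her bundle no more than before. Its value to a buyer $i<j$ rises by $2(j-i)/n^3$. By \eqref{eq:slack}, the only envy created is that of the even buyer $j-1$, who envies $j$ by $2/n^3$.

The charges total $S=(1+o(1))/(64n)$. Return $S/n$ to every agent, which changes no comparison. A buyer gains $4S/n$ on a utility of at most $8/n$, and a saver gains $12S/n$ on a utility of at most $18/n$. So every utility grows by a factor of at least $1+S/2>1+\epsilon$. The new expected amounts of money lie in $[0,2/n]$, and they are at least $1/(2n)$ for even buyers and savers.

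Deliver these amounts as follows. With probability $1/8$, give $z$ to each of $J=\lfloor1/z\rfloor$ buyers chosen uniformly from the $n/4$ even ones, and split the remainder equally among the savers. This accounts for at most $1/(2n)$ of any such agent's expectation. With probability $7/8$, deliver in twelfths what is still owed, scaled by $8/7$.

All pieces are at most $1/12$, and only the pieces of size $z$ meet the bump. So the bump adds $4\eta z\cdot J/(2n)\ge2/n^3$ to each even buyer's value for each even buyer's bundle, including her own, and changes nothing else. This removes the remaining envy.
\end{proof}

\section{Approximately Optimal EF Lotteries}\label{sec:upper}

We now prove the main result. Say that a grid $G$ has \emph{loss at most $\Gamma$} if rounding all amounts of an outcome down to $G$ never lowers its welfare by more than $\Gamma$.

\subsection{Repairing the rounded lottery}

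Rounding an EF lottery down keeps it feasible, but it may shrink one agent's bundle more than another's and so create envy. We remove this envy with subsidies, paid as probabilities of receiving everything.

\begin{lemma}\label{lem:repair}
Let $G$ have loss at most $\Gamma$. For every EF lottery $L$, there is an EF $G$-lottery $L'$ with $u_i(L'_i)\ge u_i(L_i)/(1+n\Gamma)$ for all $i$.
\end{lemma}

\begin{proof}
Dividing $u_i$ by $u_i(\mathbf 1)\ge1$ preserves envy-freeness and utility ratios, and does not increase the loss. So assume $u_i(\mathbf 1)=1$ for all $i$.

Round $L$ down to $G$, and reassign its $n$ random bundles by the permutation that maximizes welfare. Call the result $Q$, and put
\[
d_i=u_i(L_i)-u_i(Q_i),\qquad w_{ij}=u_i(Q_j)-u_i(Q_i).
\]
Then $\sum_i d_i\le\Gamma$. Each $Q_j$ is a shrunken bundle of the EF lottery $L$, so $u_i(Q_j)\le u_i(L_i)$. That is, $w_{ij}\le d_i$, and in particular $d_i\ge w_{ii}=0$.

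The complete digraph with weights $w_{ij}$ has no positive cycle, since passing bundles around one would raise the welfare of $Q$. Score a walk that ends at $t$ by its weight plus $d_t$. Let $s_i$ be the best score of a walk from $i$, allowing the empty walk. It is attained on a simple path, whose score is at most the sum of $d$ over its vertices. Hence
\[
d_i\le s_i\le\Gamma\qquad\text{and}\qquad s_i\ge w_{ij}+s_j .
\]
Let $S=\sum_j s_j\le n\Gamma$. Let $L'$ run $Q$ with probability $1/(1+S)$, and give everything to agent $j$ with probability $s_j/(1+S)$. Then
\[
u_i(L'_j)=\frac{u_i(Q_j)+s_j}{1+S}.
\]
Since $s_i\ge w_{ij}+s_j$, this is largest at $j=i$. Since $s_i\ge d_i$, its value there is at least $u_i(L_i)/(1+n\Gamma)$.
\end{proof}

\subsection{The algorithm}

Most agents receive little of any given good, so we make the grid finer near zero. Let $h=\lceil\log_2n\rceil$ and let $B$ be a positive integer. The grid $G_B$ cuts each of the intervals $[0,1],[0,\frac12],\dots,[0,2^{-h}]$ into $B$ equal parts. It has $O(B\log n)$ points, all multiples of $1/N$ for $N=2^hB$.

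The shortest of these intervals that contains an amount $z$ has length at most $2z+1/n$. So rounding lowers $z$ by at most $(2z+1/n)/B$. Summed over the agents, this is at most $3/B$ per good. Hence $G_B$ has loss at most $3Cm/B$.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:prelim}, for every $\epsilon\in(0,1]$, an $\epsilon$-Pareto optimal EF lottery can be computed in polynomial time with $O(Cm^2n^2\log n/\epsilon)$ value queries.
\end{theorem}

\begin{proof}
Take $B=\lfloor3Cmn/\epsilon\rfloor+1$, so that $G=G_B$ has loss at most $\Gamma=3Cm/B<\epsilon/n$. Query every $f_{ik}$ on $G$, which takes $O(mnB\log n)$ queries, and output a best $G$-lottery. Let $W^*>0$ be its welfare. If some EF lottery improved every utility by a factor of $1+\epsilon$, Lemma~\ref{lem:repair} would give an EF $G$-lottery of welfare at least $\frac{1+\epsilon}{1+n\Gamma}W^*>W^*$. This is impossible.

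It remains to compute a best $G$-lottery. This is a linear program with one probability per $G$-outcome. Its dual minimizes $W$ over $W$ and $\mu\ge0$, subject to
\[
\sum_i u_i(x_i)+\sum_{i\ne j}\mu_{ij}\bigl(u_i(x_i)-u_i(x_j)\bigr)\le W\qquad\text{for every $G$-outcome }x.
\]
We use the standard guarantee of the ellipsoid method~\cite[Lemma~6.5.15]{GLS}. Suppose a linear program has an optimum, each of its constraints has polynomial encoding length, and a violated constraint, if any, can be found in polynomial time. Then an optimal solution of its dual, listed by its nonzero entries, can be found in polynomial time.

So it suffices to maximize the left-hand side over $x$. It has the form $\sum_k\sum_j g_{jk}(x_{jk})$, where each $g_{jk}$ is known on $G$, so the goods can be treated separately. For good $k$, the maximum is $A_n(1)$ in the knapsack recursion
\[
A_0(t)=0,\qquad A_j(t)=\max_{z\in G,\ z\le t}\bigl\{g_{jk}(z)+A_{j-1}(t-z)\bigr\},
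\]
where $t$ ranges over the $N+1$ multiples of $1/N$ in $[0,1]$.
\end{proof}

\section{Additional Observations and Future Work}\label{sec:future}

Lemma~\ref{lem:repair} also applies to the original program. The uniform grid of step $\epsilon^2/C$ has loss at most $mn\epsilon^2$, so that program is correct as it stands whenever $\epsilon<1/(mn^2)$. Its flow network, taken with step $1/N$ and restricted to amounts in $G_B$, could also replace the ellipsoid step above.

For the parameters of Theorem~\ref{thm:lower}, our grid has $O(n^2\log n)$ points, even after adding the multiples of $1/n^2$. So at those parameters the logarithm cannot be removed by maximizing welfare on a different grid that contains these multiples. The obstacle disappears if we drop the bound on running time.

\begin{theorem}\label{thm:queries}
Under the assumptions of Section~\ref{sec:prelim}, for every $\epsilon\in(0,1]$, an $\epsilon$-Pareto optimal EF lottery can be found in finite time with $O(Cm^2n\log n/\epsilon)$ value queries. This is $O(Cmn/\epsilon^2)$ for all $\epsilon<1/(mn)$.
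\end{theorem}

\begin{proof}
Query $G=G_B$ with $B=\lfloor3Cm/\epsilon\rfloor+1$, which has loss at most some $\Gamma<\epsilon$. Cole and Tao~\cite[Theorem~3.1]{CT} prove that, for any utilities and any set of allocations of indivisible items that is closed under swapping bundles, some lottery over that set is EF and Pareto optimal among all lotteries over it. Apply this to the $G$-outcomes, with pieces of size $1/N$ as the items, to get a lottery $L$. It can be found in finite time from the queried values~\cite[Section~4]{CHR}, and Pareto optimality makes its welfare positive.

Suppose some lottery improves every utility of $L$ by a factor of $1+\epsilon$. Round it down, and let $d_i$ be agent $i$'s loss. Mix the rounded lottery, with weight $1$, and the outcomes that give everything to agent $i$, with weights $d_i$. The resulting $G$-lottery gives each agent $i$ at least $\frac{1+\epsilon}{1+\Gamma}u_i(L_i)$. So it Pareto dominates $L$, a contradiction.
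\end{proof}

Can a polynomial-time algorithm use only $O(mn/\epsilon^2)$ queries when $1/(mn\log n)<\epsilon<1/(mn)$? Theorem~\ref{thm:lower} does not exclude this, since it concerns only welfare maximization on a fixed grid.

\section{Conclusion}

For normalized monotone Lipschitz valuations, restricting EF lotteries to a grid of loss $\Gamma$ costs each agent a factor of at most $1+n\Gamma$. This fact and a knapsack recursion give a short proof of the main theorem of~\cite{CGPS} in corrected form, with a query bound linear in $1/\epsilon$. Some correction is necessary, because the original program can fail inside its stated range.

\end{document}
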